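\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\eps}{\varepsilon}

\title{The price of non-anticipativity\\ for stagewise-independent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, for stagewise-independent processes with $T$ stages and at most $b$ outcomes per stage,
the largest ratio between the nested and Wasserstein distances of order $p$,
for the $\ell^q$ scenario metric with $q\ge p$,
is $\min\{T,b\sqrt T\}^{1/p-1/q}$ up to absolute constants.
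The causal distance, in contrast, is bounded by the Wasserstein distance of any higher order,
with a constant independent of $T$ and $b$.
This gives a stability bound for multi-stage programs in terms of the ordinary Wasserstein distance,
uniformly in the horizon.
\end{abstract}

\tableofcontents

\section{Introduction}

When the random data of a multi-stage stochastic program are replaced by an approximation,
one needs to bound the change in the optimal value.
The Wasserstein distance between the two scenario distributions is not enough in general,
because a transport plan may look at the future and a decision may not.
One can add a distance between filtrations~\cite{HRS},
or allow only plans that are non-anticipative in both directions,
which leads to the \emph{nested distance}~\cite{PP}.

For \emph{stagewise-independent} (SWI) processes the difficulty seems to disappear.
Cabral and Costa~\cite{CC} showed that the nested transport problem between two such processes
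splits into one transport problem per stage, provided that the cost is a sum over the stages.
No plan can do better at any stage, so the nested and Wasserstein distances are then equal.
Our question is how much of this equality is due to independence alone.

\subsection{Non-additive costs}

Suppose that scenarios are compared in the $\ell^q$ norm and that the distances have order $p$.
The cost is additive when $p=q$.
This leaves out the distance of order one for the Euclidean or the maximum norm,
which is the one needed for objectives that are Lipschitz in these norms, such as a charge on peak demand.
For $p<q$, we find that the nested distance between SWI trees with at most $b$ branches per node
can exceed the Wasserstein distance by the factor
\[
  \min\{T,\,b\sqrt T\}^{1/p-1/q},
\]
and by no more, up to absolute constants (theorem~\ref{thm:gap}).

We then show that the loss comes largely from imposing non-anticipativity in both directions at once.
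Any plan between SWI processes can be made non-anticipative in one direction,
keeping its joint law at each stage, at an expected cost controlled by the $L\log L$ norm of the original cost
(theorem~\ref{thm:causal}).
As a consequence, the optimal value of a program with $1$-Lipschitz objective satisfies
\[
  |v(P)-v(Q)|\le C\,\frac{p'}{p'-1}\,\W_{p',q}(P,Q)\qquad\text{for every }p'>1,
\]
where $\W_{p',q}$ is the ordinary Wasserstein distance and $C$ is an absolute constant.
For $p'<q$ this bound cannot be obtained through the nested distance.
We do not know whether it holds for $p'=1$ with a finite constant; there we lose a logarithm.

For additive costs, causal transport from a product measure is well understood~\cite{BBLZ,BEMN}.
For general processes, adapted distances have been bounded by classical ones
under regularity assumptions or for total variation~\cite{BLPW,AHP}, with constants that grow with $T$.
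Bounds by relative entropy are given in~\cite{BZ}.
The closest result we know is due to Kontorovich~\cite{Kon}, and was refined in~\cite{AKVZ}.
In our terms, it says that for $p=1$, $q=\infty$ and the \emph{discrete} metric at each stage,
the worst ratio has order $\sqrt T$, whatever the number of outcomes.
Theorem~\ref{thm:gap} covers arbitrary stage metrics and all $p\le q$.
It shows that this square-root law already fails on the real line, and that the branching measures the failure.

\subsection{Organization}

As in~\cite{CC}, all processes have finitely many scenarios.
Section~\ref{sec:dist} recalls the distances involved.
In section~\ref{sec:iid} we study identically distributed stages,
where an explicit plan explains the quantity $b\sqrt T$.
Section~\ref{sec:general} shows that no pair of SWI trees is substantially worse.
Section~\ref{sec:causal} treats the causal distance,
and section~\ref{sec:example} applies it to stochastic programs.

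\section{Wasserstein, causal and nested distances}
\label{sec:dist}

\subsection{Notation for trees and scenarios}

The outcomes of stage $t=1,\dots,T$ lie in a metric space $(\Xi_t,d_t)$.
Stage weights are absorbed into $d_t$, and the deterministic root is omitted.
Throughout, $P=P_1\otimes\dots\otimes P_T$ and $Q=Q_1\otimes\dots\otimes Q_T$ are finitely supported SWI laws.
They have \emph{branching at most $b$} if each $P_t$ and each $Q_t$ has at most $b$ atoms.

Given stage costs $c_t\ge0$, we write $c(x,y)$ for the vector $(c_t(x_t,y_t))_{t\le T}$.
The scenario distance is
\[
  D_q(x,y)=\big\|(d_t(x_t,y_t))_{t\le T}\big\|_q,\qquad 1\le q\le\infty .
\]
If $p\le q$, then $D_q^p=\|c\|_r$ with $c_t=d_t^p$ and $r=q/p\ge1$.
For $r<\infty$ and $\lambda>0$ we will use the inequality
\begin{equation}\label{eq:young}
  \|c\|_r\le\lambda+\lambda^{1-r}\sum_t c_t^r ,
\end{equation}
which follows by considering whether $\|c\|_r\le\lambda$.
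The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Four classes of couplings}

A coupling $(X,Y)$ of $P$ and $Q$ is \emph{causal} if, for each $t$,
the outcome $X_t$ is independent of $(X_{<t},Y_{<t})$.
It is \emph{bicausal} if the same also holds for $Y_t$.
For SWI laws, these are the constraints of the nested distance in successor form~\cite[lemma~1]{CC}.
It is a \emph{product} coupling if the pairs $(X_t,Y_t)$ are independent.

For $1\le p<\infty$, we minimize $(\E D_q(X,Y)^p)^{1/p}$
over arbitrary, causal, bicausal and product couplings.
This defines, in that order,
\[
  \W_{p,q}(P,Q)\le\CW_{p,q}(P,Q)\le\ND_{p,q}(P,Q)\le\PW_{p,q}(P,Q).
\]
The first three are the Wasserstein, causal and nested distances.
When $p=q$, all four coincide.
When $p>q$, they agree up to a factor depending only on $p/q$:
apply Rosenthal's inequality~\cite{Ros} to the product of the stage marginals of an optimal coupling.
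So a dependence on the horizon can only appear for $p<q$.

\section{The identically distributed case}
\label{sec:iid}

If $p<q$, moving many coordinates on a rare event is cheaper than moving one coordinate often.
A bicausal plan cannot exploit this, since it must realize both marginals at every pair of nodes.
We construct a causal plan that does.

\subsection{A coupling with two modes}

The construction is a Skorokhod-type reflection of the likelihood ratio at its running minimum.

\begin{lemma}\label{lem:modes}
Let $\mu$ be a probability with full support on a finite set, and let $K$ be a Markov kernel on that set.
Write $\mu K=(1+s)\mu$ and $\sigma^2=\int s^2\,d\mu$.
Let $0<\eps<1$ satisfy $T\eps^2\sigma^2\le1$, and put $\nu=(1+\eps s)\mu$.
There is a causal coupling of $\mu^{\otimes T}$ and $\nu^{\otimes T}$ in which
$Y_t$ given $X_t$ has law $(1-\eps)\delta_{X_t}+\eps K(X_t,\cdot)$, and
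\[
  \Pr(X\ne Y)\le\eps\,(1+3\sigma\sqrt T).
\]
\end{lemma}

\begin{proof}
Define the following functions of $y_1,\dots,y_t$, with $L_0=1$:
\[
  L_t=\prod_{\tau\le t}(1+\eps s(y_\tau)),\qquad
  B_t=(1-\eps)\min_{0\le\tau\le t}L_\tau,\qquad
  A_t=L_t-B_t\ge\eps L_t>0 .
\]
The coupling starts in \emph{active} mode with probability $A_0=\eps$, and otherwise in \emph{idle} mode.
At stage $t$, draw $X_t\sim\mu$ independently of the past.
Then proceed as follows, evaluating all functions along $Y$.
\begin{itemize}
\item If active, draw $Y_t$ from $K(X_t,\cdot)$ with probability $\theta_t=\eps L_{t-1}/A_{t-1}\le1$,
and otherwise set $Y_t=X_t$. Remain active.
\item If idle, set $Y_t=X_t$, and then become active with probability $1-B_t/B_{t-1}$.
\end{itemize}

We claim that the law of $Y_{\le t}$, restricted to being idle or active after stage $t$,
has density $B_t$ or $A_t$, respectively, with respect to $\mu^{\otimes t}$.
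The induction step is immediate for the idle mode. For the active mode it reads
\[
  A_{t-1}\big(1+\theta_ts(y_t)\big)+B_{t-1}-B_t=L_{t-1}\big(1+\eps s(y_t)\big)-B_t=A_t .
\]
Since $A_T+B_T=L_T$, the law of $Y$ is $\nu^{\otimes T}$.
The event that $K$ is used at stage $t$ is independent of $X_t$
and has probability $\int A_{t-1}\theta_t\,d\mu^{\otimes(t-1)}=\eps$.
This gives the law of $Y_t$ given $X_t$.

Finally, $X\ne Y$ requires ending in the active mode, and $L_t$ is a martingale under $\mu^{\otimes T}$.
By Doob's $L^2$ inequality,
\[
  \int A_T\,d\mu^{\otimes T}
  \le\eps+\int\max_{0\le t\le T}(1-L_t)\,d\mu^{\otimes T}
  \le\eps+2\sqrt{(1+\eps^2\sigma^2)^T-1}.
\]
We conclude using $e^u-1\le2u$ on $[0,1]$.
\end{proof}

\subsection{Uniform stages}

A slow drift across $b$ equally spaced points changes the probabilities very little,
so that $\sigma$ has order $1/b$. This is how the branching enters. From now on,
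\[
  \kappa=\min\{T,\,b\sqrt T\}.
\]

\begin{lemma}\label{lem:lower}
For $T\ge1$ and $b\ge2$, there are distinct i.i.d.\ laws $P,Q$ on $\{1,\dots,b\}^T$,
with $d_t(i,j)=|i-j|$, such that for all $p\le q$
\[
  \ND_{p,q}^p(P,Q)\ge\tfrac15,\qquad
  \W_{p,q}^p(P,Q)\le\CW_{p,q}^p(P,Q)\le4\,\kappa^{-(1-p/q)} .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be uniform, and put $\beta_i=4i(b-i)/b^2\in[0,1]$ for $0\le i\le b$.
Let $K$ move $i$ to $i+1$ with probability $\beta_i$, and leave it fixed otherwise.
Then $s(i)=\beta_{i-1}-\beta_i=4(2i-b-1)/b^2$, and
\[
  \sigma^2=\frac{16(b^2-1)}{3b^4}\le\min\Big\{1,\frac{16}{3b^2}\Big\},\qquad
  \bar\beta:=\int\beta\,d\mu=\frac23\Big(1-\frac1{b^2}\Big)\ge\frac12 .
\]
Apply lemma~\ref{lem:modes} with $\eps=1/(2T)$, and let $P=\mu^{\otimes T}$ and $Q=\nu^{\otimes T}$.
The number $N$ of stages with $X_t\ne Y_t$ satisfies
\[
  \E N=\bar\beta/2\le1,\qquad
  \Pr(N>0)\le\frac1{2T}\Big(1+\frac{7\sqrt T}b\Big)\le\frac4\kappa .
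\]
All moves have length one, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
  \E D_q^p=\E\big[N^{p/q}\one_{N>0}\big]\le\Pr(N>0)^{1-p/q}\,(\E N)^{p/q}.
\end{equation}
This proves the upper bound.

Now let $(X,Y)$ be any bicausal coupling.
Given the past, $Y_t-X_t$ has mean $\eps\bar\beta\ge1/(4T)$.
Looking only at the first disagreement, we get
\[
  \E D_\infty\ge\sum_t\E\big[\one_{X_{<t}=Y_{<t}}\,|X_t-Y_t|\big]\ge\tfrac14\Pr(X=Y).
\]
Also $\E D_\infty\ge1-\Pr(X=Y)$, so $\E D_\infty\ge1/5$.
Since $D_\infty$ is an integer, $D_q^p\ge D_\infty$.
\end{proof}

\section{General trees}
\label{sec:general}

We now allow arbitrary stage metrics and marginals.
A single stage may then contain distances of many different sizes,
and we separate them in the dual of its transport problem.

\subsection{Splitting the dual variables}

Put $k=b\sqrt T$ and, for $c\in\mathbb R_+^T$,
\[
  \Lambda(c)=\inf_{z\ge0}\Big\{36kz+\sum_tc_t\one_{c_t>z}\Big\}.
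\]
This function is nondecreasing in each coordinate.
Taking $z=k^{-1/r}\|c\|_r$ shows that
\begin{equation}\label{eq:Lambda}
  \Lambda(c)\le37\,k^{1-1/r}\|c\|_r,\qquad 1\le r\le\infty .
\end{equation}
Informally, the next lemma says that a rare event can do useful transport on only about $k$ stages at a time.

\begin{lemma}\label{lem:dual}
Let $P,Q$ have branching at most $b$, and let $c_t\ge0$ be any stage costs.
Let $w$ be the sum over $t$ of the optimal transport costs between $P_t$ and $Q_t$ for $c_t$.
For every coupling $(X,Y)$ of $P$ and $Q$, and every event $A$ with $\Pr(A)\ge35/36$,
\[
  w\le2\,\E\big[\one_A\|c(X,Y)\|_1\big]+2\,\E\Lambda(c(X,Y)).
\]
\end{lemma}

\begin{proof}
Assume $w>0$, and put $\theta=w/k$ and $a_j=2^jw$.
Let $(X^\circ,Y^\circ)$ be the product of optimal stage couplings.
Linear programming duality gives functions $f_t,g_t$ on the supports of $P_t,Q_t$ with
$f_t(x)-g_t(y)\le c_t(x,y)$, and with equality at $(X^\circ_t,Y^\circ_t)$ almost surely.

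\medskip\noindent\emph{The decomposition.}
The values of $f_t$ and $g_t$, sorted together, delimit fewer than $2b$ consecutive intervals.
Such an interval has \emph{class} $0$ if its length is at most $\theta$,
and class $j\ge1$ if its length lies in $(2^{j-1}\theta,2^j\theta]$.
Let $f_{t,j}(x)$ be the total length of the intervals of class $j$ lying below $f_t(x)$.
Define $g_{t,j}(y)$ in the same way, and put $\delta_{t,j}=f_{t,j}(x)-g_{t,j}(y)$. Then:
\begin{enumerate}
\item[(i)] $\sum_j\delta_{t,j}=f_t(x)-g_t(y)$, and all nonzero terms have the same sign.
In particular, $\sum_j\delta_{t,j}^+\le c_t(x,y)$.
\item[(ii)] If $j\ge1$ and $\delta_{t,j}>0$, then $c_t(x,y)>2^{j-1}\theta$.
\item[(iii)] $f_{t,j}$ and $g_{t,j}$ take values in $[0,2a_j/\sqrt T]$,
so their variances are at most $a_j^2/T$.
\end{enumerate}
Let $F_j(x)=\sum_tf_{t,j}(x_t)$ and $G_j(y)=\sum_tg_{t,j}(y_t)$,
with means $\bar F_j$ under $P$ and $\bar G_j$ under $Q$.
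By (i), all $\delta_{t,j}$ are nonnegative at $(X^\circ_t,Y^\circ_t)$,
and the nonnegative numbers $\bar F_j-\bar G_j$ add up to $w$.
Let $\psi_j$ be the projection of $\mathbb R$ onto
$I_j=[\bar G_j-4a_j,\ \bar F_j+4a_j]$, an interval of length at most $9a_j$.
Summing over the finitely many classes that occur, define
\[
  \Psi(x,y)=\sum_j\big[\psi_j(F_j(x))-\psi_j(G_j(y))\big].
\]
The mean of $\Psi$ is the same under every coupling of $P$ and $Q$.

\medskip\noindent\emph{A lower bound for the mean.}
Fix $j$, and let
$Z_t=\sum_{\tau<t}f_{\tau,j}(X_\tau^\circ)+\sum_{\tau>t}g_{\tau,j}(Y_\tau^\circ)$.
Replacing one stage at a time,
\[
  \psi_j(F_j(X^\circ))-\psi_j(G_j(Y^\circ))
  =\sum_t\big[\psi_j(Z_t+f_{t,j}(X_t^\circ))-\psi_j(Z_t+g_{t,j}(Y_t^\circ))\big].
\]
Each summand is nonnegative.
The event $|Z_t-\E Z_t|\le2a_j$ is independent of $(X_t^\circ,Y_t^\circ)$,
and has probability at least $3/4$ by (iii) and Chebyshev's inequality.
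On this event, both arguments of $\psi_j$ are within $4a_j$ of $\E[Z_t+g_{t,j}(Y_t^\circ)]$,
which belongs to $[\bar G_j,\bar F_j]$.
So both lie in $I_j$, and the summand equals $\delta_{t,j}$.
Taking expectations and summing over $t$ and $j$, we obtain $\E\Psi\ge3w/4$.

\medskip\noindent\emph{Two pointwise upper bounds.}
The $j$-th term of $\Psi$ is at most $\min\{9a_j,\sum_t\delta_{t,j}^+\}$.
By (i), this gives $\Psi\le\|c\|_1$.
Next, fix $z\ge0$. Class $0$ contributes at most $9w$.
The classes $j\ge1$ with $2^{j-1}\theta\le z$ contribute at most $9k\sum2^j\theta\le36kz$.
By (i) and (ii), the remaining classes contribute at most $\sum_tc_t\one_{c_t>z}$.
Therefore $\Psi\le9w+\Lambda(c)$.

Using the first bound on $A$ and the second on its complement,
\[
  \tfrac34w\le\E\big[\one_A\|c(X,Y)\|_1\big]+\tfrac14w+\E\Lambda(c(X,Y)).\qedhere
\]
\end{proof}

\subsection{The sharp comparison}

Let $\Gamma_{p,q}(T,b)$ be the supremum of $\ND_{p,q}(P,Q)/\W_{p,q}(P,Q)$
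over all stage metrics and all distinct SWI laws with $T$ stages and branching at most $b$.

\begin{thm}\label{thm:gap}
For $T\ge1$, $b\ge2$ and $1\le p\le q\le\infty$ with $p<\infty$,
\[
  \frac1{20}\min\{T,b\sqrt T\}^{1-p/q}\le\Gamma_{p,q}(T,b)^p\le112\min\{T,b\sqrt T\}^{1-p/q}.
\]
The upper bound also holds with $\PW_{p,q}$ in place of $\ND_{p,q}$.
\end{thm}

\begin{proof}
The lower bound is lemma~\ref{lem:lower}.
For the upper bound, let $c_t=d_t^p$ and $r=q/p$.
Take an optimal coupling $(X,Y)$, so that $V:=\W_{p,q}^p=\E\|c(X,Y)\|_r>0$.
The product of its stage marginals gives
\[
  \PW_{p,q}^p\le\E\|c(X,Y)\|_1\le T^{1-1/r}V .
\]

To obtain the bound involving $k$, put $\lambda=36V$ and define new stage costs
\[
  \tilde c_t=
  \begin{cases}
    c_t&\text{if }c_t>\lambda,\\
    \lambda^{1-r}c_t^r&\text{if }c_t\le\lambda,
  \end{cases}
\]
where the second line is read as $0$ when $r=\infty$. Note that $\tilde c\le c$.
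The event $A=\{\|c(X,Y)\|_r\le\lambda\}$ has probability at least $35/36$,
and on it $\|\tilde c\|_1\le\|c\|_r$.
By lemma~\ref{lem:dual} and~\eqref{eq:Lambda}, there is a product coupling under which
\[
  \E\|\tilde c\|_1\le2V+74\,k^{1-1/r}V .
\]
Moreover, $\|c\|_r\le\lambda+\|\tilde c\|_1$ everywhere.
This is clear for $r=\infty$.
For $r<\infty$, apply~\eqref{eq:young} to the entries not exceeding $\lambda$,
and bound the norm of the other entries by their sum.
Hence $\PW_{p,q}^p\le38V+74k^{1-1/r}V\le112\,k^{1-1/r}V$.
\end{proof}

The same lemma shows that, for order one, no monotone norm is substantially worse than the maximum norm.

\begin{thm}\label{thm:norms}
Replace $\ell^q$ by any norm on $\mathbb R^T$ that is nondecreasing in each coordinate on $\mathbb R_+^T$.
For SWI laws with branching at most $b$, the distances of order one satisfy
$\ND\le\PW\le112\min\{T,b\sqrt T\}\,\W$.
\end{thm}

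\begin{proof}
After rescaling each $d_t$, the coordinate vectors have norm one.
Then $\|c\|_\infty\le\|c\|\le\|c\|_1$ on $\mathbb R_+^T$, which gives $\PW\le T\,\W$ as before.

Let $c_t=d_t$, take an optimal $(X,Y)$, and put $m=\E c(X,Y)$.
By Jensen's inequality, $\|m\|\le\W$.
Define $\tilde c_t=(c_t-36\sqrt T\,m_t)^+$.
Each $\tilde c_t(X_t,Y_t)$ is nonzero with probability at most $1/(36\sqrt T)$.
So the event $A$ that at most $\sqrt T$ of them are nonzero has probability at least $35/36$.
On $A$ we have $\|\tilde c\|_1\le\sqrt T\|c\|$, and everywhere $\Lambda(\tilde c)\le37k\|c\|$.
Lemma~\ref{lem:dual} gives a product coupling with $\E\|\tilde c\|_1\le76k\,\W$.
We conclude from $\|c\|\le36\sqrt T\|m\|+\|\tilde c\|_1$.
\end{proof}

\section{The causal setting}
\label{sec:causal}

The cheap coupling of section~\ref{sec:iid} was causal.
We now show that any coupling can be imitated causally, with no restriction on the branching.

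The idea is to rank the scenario pairs by their cost,
and to pass a simulated rank from each stage to the next, so that expensive moves stay together.
To keep the stages of $Y$ independent, we replace the rank after each stage
by its conditional quantile given the outcome just produced.
This device comes from the posterior matching scheme of Shayevitz and Feder for feedback communication~\cite{SF}.
A different posterior matching rule, also leading to $L\log L$ estimates,
is used for online algorithms in~\cite{KMPS}.
We control the movement of the rank with forward and backward martingales,
in the manner of Lyons and Zheng~\cite{LZ}.

\subsection{Conditional ranks}

Fix a smooth nonincreasing function $\phi_0$, equal to $1$ on $[0,4/3]$ and to $0$ on $[5/3,\infty)$.
For $0<\alpha\le1/2$, put $\phi(a)=\phi_0(a/\alpha)$.
Thus $|\phi'|\le C/\alpha$ and $|\phi''|\le C/\alpha^2$.

\begin{lemma}\label{lem:rank}
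Let $S_1,\dots,S_T$ be independent, each with finitely many values, and let $R$ be uniform on $(0,1)$.
Suppose that each $H_t(a)=\Pr(R\le a\mid S_t)$ is continuous in $a$, and affine on $[\alpha,2\alpha]$.
Then $V_t=H_t(R)$ is uniform and independent of $S_t$, and $\eta_t=\phi(R)-\phi(V_t)$ satisfies
\[
  \sum_t\Big(\E\eta_t^2+\E\big|\E[\eta_t\mid V_t]\big|\Big)\le C\alpha\log(1/\alpha).
\]
\end{lemma}

\begin{proof}
The first assertion is the probability integral transform, applied conditionally on $S_t$. Put
\[
  e_t(a)=H_t(a)-a,\qquad
  \Delta_t=\max\{|e_t(\alpha)|,|e_t(2\alpha)|\},\qquad
  \omega(u)=\min\{u,u^2/\alpha\}.
\]

\medskip\noindent\emph{An entropy bound.}
The law of $(S_1,\dots,S_T)$ given $R\le a$ has density at most $1/a$ with respect to the unconditional law.
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
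Therefore
\[
  \sum_t\E\big[H_t(a)\log(H_t(a)/a)\big]\le a\log(1/a).
\]
We have $\E H_t(a)=a$ and, for $h\ge0$,
\[
  h\log(h/a)-h+a\ge(\sqrt h-\sqrt a)^2\ge\tfrac16\min\{|h-a|,(h-a)^2/a\}.
\]
Using $a=\alpha$ and $a=2\alpha$, we obtain
\begin{equation}\label{eq:entropy}
  \sum_t\E\,\omega(\Delta_t)\le C\alpha\log(1/\alpha).
\end{equation}

\medskip\noindent\emph{A single stage.}
Drop the index $t$, and let $\xi=\phi'(V)e(V)$.
Since $V$ is independent of $S$ and $\E e(a)=0$ for every $a$, we have $\E[\xi\mid V]=0$.
By~\eqref{eq:entropy}, it is then enough to prove that
\begin{equation}\label{eq:onestage}
  \E\big[\eta^2+|\eta+\xi|\ \big|\ S\big]\le C\,\omega(\Delta).
\end{equation}
On $I=[\alpha,2\alpha]$, which contains the support of $\phi'$,
the function $e$ is bounded by $\Delta$ and is $(2\Delta/\alpha)$-Lipschitz.

Suppose first that $\Delta>\alpha/3$.
We have $|\eta|\le1$, and $\eta=0$ unless $R\le2\alpha$ or $V\le2\alpha$.
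Hence $\E[|\eta|\mid S]\le4\alpha+\Delta\le13\Delta$.
Also $\E[|\xi|\mid S]\le\Delta\int|\phi'|=\Delta$.
Since $\Delta\le3\omega(\Delta)$, this proves~\eqref{eq:onestage}.

Suppose now that $\Delta\le\alpha/3$.
Then $R<\alpha$ implies $V\le4\alpha/3$, and $R>2\alpha$ implies $V\ge5\alpha/3$.
So $\eta=\xi=0$ outside the event $R\in I$,
which has conditional probability at most $\alpha+2\Delta\le2\alpha$.
On this event, $|V-R|=|e(R)|\le\Delta$, so that $\eta^2\le C\Delta^2/\alpha^2$. Moreover,
\[
  \eta+\xi=\big[\phi(R)-\phi(V)-\phi'(V)(R-V)\big]+\phi'(V)\big[e(V)-e(R)\big].
\]
The first term is bounded by $C\Delta^2/\alpha^2$, by Taylor's formula.
The second vanishes unless $V\in I$, and then has the same bound by the Lipschitz estimate for $e$.
So the left side of~\eqref{eq:onestage} is at most $C\Delta^2/\alpha=C\omega(\Delta)$.
\end{proof}

\subsection{Gluing the stages}

Call $R$ a \emph{rank} for the coupling $(X,Y)$ if $R$ is uniform on $(0,1)$
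and its conditional law given $(X,Y)$ has a constant density on each interval $(2^{-j-1},2^{-j}]$, $j\ge0$.

\begin{lemma}\label{lem:glue}
Let $(X,Y)$ be a coupling of $P$ and $Q$ with a rank $R$.
There are a causal coupling $(X',Y')$ of $P$ and $Q$ and variables $R_1,\dots,R_T$ such that
$(X_t',Y_t',R_t)$ has the law of $(X_t,Y_t,R)$ for each $t$, and
\begin{equation}\label{eq:tail}
  \Pr\big(\min_tR_t\le a\big)\le Ca\log(e/a),\qquad0<a\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For each $\alpha=2^{-j}$ with $j\ge1$, lemma~\ref{lem:rank} applies both to $S_t=X_t$ and to $S_t=Y_t$.
Denote the resulting uniform variables, which do not depend on $\alpha$, by $V_t^X$ and $V_t^Y$.

Start with a uniform variable $U_1$.
At stage $t$, using fresh randomness, draw $(X_t',Y_t',R_t,U_{t+1})$
from the conditional law of $(X_t,Y_t,R,V_t^Y)$ given $V_t^X=U_t$.
By induction, each $U_t$ is uniform and
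\[
  \mathcal B_t:=(U_t,X_t',Y_t',R_t,U_{t+1})
  \quad\text{has the law of}\quad(V_t^X,X_t,Y_t,R,V_t^Y).
\]
Since $X_t$ is independent of $V_t^X$, the law of $X_t'$ given the whole past is $P_t$.
Next, we claim that $Y_1',\dots,Y_t',U_{t+1}$ are independent.
If this holds for $t-1$, then $(Y_t',U_{t+1})$ is independent of $Y'_{<t}$,
being a function of $U_t$ and fresh randomness.
Its two components are independent because $Y_t$ and $V_t^Y$ are.
This proves the claim, so $(X',Y')$ is a causal coupling of $P$ and $Q$.

\medskip
It suffices to prove~\eqref{eq:tail} for $a=\alpha=2^{-j}$ with $j\ge1$.
Put $\eta_t=\phi(R_t)-\phi(U_t)$ and $\zeta_t=\phi(R_t)-\phi(U_{t+1})$, so that
\begin{equation}\label{eq:fb}
  \phi(R_t)-\phi(U_1)=\sum_{\tau\le t}\eta_\tau-\sum_{\tau<t}\zeta_\tau .
\end{equation}
Given $U_t$, the blocks $(\mathcal B_\tau)_{\tau<t}$ are independent of the blocks $(\mathcal B_\tau)_{\tau\ge t}$.
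So the variables $\eta_t-\E[\eta_t\mid U_t]$ are martingale differences in forward time,
and the variables $\zeta_t-\E[\zeta_t\mid U_{t+1}]$ are martingale differences in backward time.
By Kolmogorov's maximal inequality, Markov's inequality and lemma~\ref{lem:rank} for $X$,
\[
  \Pr\Big(\max_t\Big|\sum_{\tau\le t}\eta_\tau\Big|\ge\tfrac14\Big)
  \le64\sum_t\E\eta_t^2+8\sum_t\E\big|\E[\eta_t\mid U_t]\big|
  \le C\alpha\log(1/\alpha).
\]
Lemma~\ref{lem:rank} for $Y$ gives the same bound for the event $\max_t|\sum_{\tau\ge t}\zeta_\tau|\ge1/4$.
Outside these two events, the right side of~\eqref{eq:fb} is less than $3/4$ for every $t$.
But the left side equals $1$ if $R_t\le\alpha$ and $U_1>2\alpha$.
Hence $\Pr(\min_tR_t\le\alpha)\le2\alpha+C\alpha\log(1/\alpha)$.
\end{proof}

\subsection{A bound independent of the horizon}

\begin{thm}\label{thm:causal}
Let $(X,Y)$ be any coupling of two SWI laws $P$ and $Q$,
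let $c_t\ge0$ be stage costs, and let $1\le r\le\infty$.
Let $z$ be the nonincreasing rearrangement on $(0,1)$ of $Z=\|c(X,Y)\|_r$.
There is a causal coupling $(X',Y')$ of $P$ and $Q$,
with $(X_t',Y_t')$ distributed as $(X_t,Y_t)$ for each $t$, such that
\begin{equation}\label{eq:LlogL}
  \E\|c(X',Y')\|_r\le C\int_0^1z(a)\log(e/a)\,da .
\end{equation}
In particular, for $1\le p\le q\le\infty$ and $p<p'<\infty$,
\begin{equation}\label{eq:higher}
  \CW_{p,q}^p(P,Q)\le C\,\frac{p'}{p'-p}\,\W_{p',q}^p(P,Q).
\end{equation}
\end{thm}

\begin{proof}
Enlarging the probability space, write $Z=z(R_0)$ with $R_0$ uniform.
Using fresh randomness, draw $R$ uniformly from the interval $(2^{-j-1},2^{-j}]$ that contains $R_0$.
Then $R$ is a rank.
Since $R/2<R_0$, we have $Z\le\bar z(R)$, where $\bar z(a)=z(a/2)$.

Apply lemma~\ref{lem:glue}, and put $\lambda=\bar z(\min_tR_t)$.
For $u\ge0$, let $a_u$ be the length of the initial interval of $(0,1)$ on which $\bar z>u$.
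By~\eqref{eq:tail},
\[
  \Pr(\lambda>u)\le Ca_u\log(e/a_u)\le C\int_0^{a_u}\log(e/a)\,da .
\]
Integrating over $u$ gives
\[
  \E\lambda\le C\int_0^1\bar z(a)\log(e/a)\,da\le2C\int_0^1z(a)\log(e/a)\,da .
\]

The equality of the stage laws gives $c_t(X_t',Y_t')\le\bar z(R_t)\le\lambda$ almost surely,
which settles the case $r=\infty$.
For $r<\infty$, inequality~\eqref{eq:young} gives, with $0/0=0$,
\[
  \|c(X',Y')\|_r\le\lambda+\sum_t\frac{c_t(X_t',Y_t')^r}{\bar z(R_t)^{r-1}} .
\]
Again by the equality of the stage laws, the last sum has mean $\E[Z^r/\bar z(R)^{r-1}]\le\E Z$.
This proves~\eqref{eq:LlogL}.

For~\eqref{eq:higher}, take $c_t=d_t^p$, $r=q/p$ and a coupling that is optimal for $\W_{p',q}$.
Apply H\"older's inequality with exponents $p'/p$ and $m=p'/(p'-p)$.
The $L^m(0,1)$ norm of $\log(e/a)$ is at most $1+m\le2m$.
\end{proof}

The nested distance satisfies no bound like~\eqref{eq:higher} when $p'<q$.
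Indeed, in lemma~\ref{lem:lower} we have $\ND_{p,q}^p\ge1/5$, while $\W_{p',q}\to0$ as $T\to\infty$.

\subsection{The need for a higher order}

For $p>1$, one cannot take $p'=p$ in~\eqref{eq:higher} with any constant independent of $T$.

\begin{prop}\label{prop:order}
Let $1<p<q\le\infty$ and $T\ge1$. There are distinct real-valued i.i.d.\ processes with
\[
  \CW_{p,q}^p(P,Q)\ge\tfrac1{96}\,T^{(1-p/q)/2}\,\W_{p,q}^p(P,Q).
\]
\end{prop}

\begin{proof}
Choose an integer $n\ge2$ with $(n/2)^{p-1}\ge T$.
Let $\mu$ give mass $m=1/(Tn^2)$ to each of $1,\dots,n-1$, and split the rest equally between $0$ and $n$.
Then $\mu(0)\ge1/4\ge m$.
Let $K$ send $0$ to $n$ and fix the other points, so that $\sigma\le1$.
Apply lemma~\ref{lem:modes} with $8\eps\sqrt T\le m^T$, and let $P=\mu^{\otimes T}$ and $Q=\nu^{\otimes T}$.
The number $N$ of disagreements in the resulting plan satisfies
$\E N\le\eps T$ and $\Pr(N>0)\le4\eps\sqrt T$.

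We cut each move into $n$ short ones.
For a pair $x\ne y$ charged by the plan, let $x^i=x+i(y-x)/n$.
Remove its mass from $(x,y)$, add that mass to each $(x^{i-1},x^i)$ with $1\le i\le n$,
and subtract it from each $(x^i,x^i)$ with $1\le i<n$.
The marginals are unchanged.
Each diagonal entry was at least $m^T-\Pr(N>0)$ and loses at most $\Pr(N>0)$, so it stays nonnegative.
As in~\eqref{eq:holder},
\[
  \W_{p,q}^p\le n\,\E\big[N^{p/q}\one_{N>0}\big]\le4n\eps T\cdot T^{-(1-p/q)/2}.
\]

Now take any causal coupling. Let $D=D_\infty(X,Y)$ and $f(i)=(i-n/2)^+$. Then
\[
  \E\sum_t\big[f(Y_t)-f(X_t)\big]=T\eps\mu(0)\,n/2\ge n\eps T/8 .
\]
The first stage of disagreement contributes at most $D\le D^p$ to the sum.
A later stage with $X_t\in\{0,n\}$ contributes at most $D\one_{D>n/2}\le D^p/T$.
Any other later stage contributes at most $n$, and causality gives
\[
  \Pr\big(X_{<t}\ne Y_{<t},\ 0<X_t<n\big)\le\frac{\Pr(D\ge1)}{Tn}\le\frac{\E D^p}{Tn}.
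\]
Thus $3\,\E D^p\ge n\eps T/8$, and $\CW_{p,q}^p\ge n\eps T/24$.
\end{proof}

For $p=1$, cutting a move saves nothing.
We leave open whether $\CW_{1,q}\le C\,\W_{1,q}$ holds for all SWI laws when $q>1$.

\section{Example}
\label{sec:example}

Consider the multi-stage program
\[
  v(P)=\inf_u\ \E_P\,\Phi\big(X,u(X)\big).
\]
A policy $u=(u_0,\dots,u_T)$ takes values in a fixed nonempty feasible set,
and $u_t$ depends only on $X_{\le t}$.
Assume that $\Phi$ is real-valued and bounded below,
and that $\Phi(\cdot,u)$ is $M$-Lipschitz for $D_q$ for every feasible decision $u$.

It is well known that causal couplings transfer policies (compare~\cite{PP,BBBE}), and we recall the argument.
In a causal coupling, $Y_t$ can be simulated from $X_{\le t}$ and an auxiliary variable independent of $X$.
If $u$ is a policy for $Q$, then $u(Y)$ is a policy for $P$ for each value of that variable. Averaging,
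\[
  v(P)\le\E\,\Phi(X,u(Y))\le\E\,\Phi(Y,u(Y))+M\,\E D_q(X,Y).
\]
Hence $v(P)-v(Q)\le M\,\CW_{1,q}(P,Q)$.
Applying theorem~\ref{thm:causal} in both directions, we obtain, for all SWI laws and every $p'>1$,
\[
  |v(P)-v(Q)|\le CM\,\frac{p'}{p'-1}\,\W_{p',q}(P,Q).
\]
If $D_q\le\bar D$ between the two supports, we also have
\[
  |v(P)-v(Q)|\le CM\,\W_{1,q}(P,Q)\,\log\frac{e\bar D}{\W_{1,q}(P,Q)} .
\]
Indeed, among functions $0\le z\le\bar D$ with integral $\W_{1,q}$,
the right side of~\eqref{eq:LlogL} is largest for $z=\bar D\,\one_{(0,\W_{1,q}/\bar D)}$.

For instance, take the trees of lemma~\ref{lem:lower} with $T\ge2$, $b=\lceil\sqrt T\rceil$ and the maximum norm.
Their nested distance of order one is at least $1/5$ for every horizon,
so it cannot certify an error below $M/5$.
Their Wasserstein distance is at most $4/T$, and the last inequality shows that
the optimal values of every such program differ by at most $CM\log(eT)/T$.

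\end{document}
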